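# Smoothing Splines and Relative Accuracy: The Eigenvalues of the Spline Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every eigenvalue of a kernel matrix generated by the spline kernel of order $p$ is a nondecreasing function of every gap between consecutive knots, although for $p\ge2$ the matrix itself is not monotone in the semidefinite order. The gaps therefore determine each eigenvalue with relative condition number exactly $2p-1$, whatever the number and position of the knots. We also derive an algorithm that counts the eigenvalues above a threshold in $O(p^3n)$ flops for $n$ knots. Barring overflow and underflow, and with one stage carried out in simulated doubled precision, the count is correct up to a relative change of $O(nu)$ in the threshold. Here $u$ is the unit roundoff, and the constant is polynomial in $p$ and independent of the knots. Bisection then yields any chosen eigenvalue to high relative accuracy at linear cost per bit. Both results extend to the Demmler–Reinsch eigenvalues, and we give applications to smoothing splines, Gaussian processes, and monotone kernel warping.

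## 1 Introduction

Much of the behavior of a smoothing spline is governed by the eigenvalues of one matrix. Given knots $0=x_0<x_1<\dots<x_n$, this is the matrix $K$ with entries $K_{ij}=\kappa_p(x_i,x_j)$, where

$$\kappa_p(s,t)=\int_0^{\min(s,t)}\frac{(s-v)^{p-1}(t-v)^{p-1}}{((p-1)!)^2}\,dv$$

is the spline kernel. Andersen & Chen [1] showed that $K$ is semiseparable with rank $p$, used its generators to factorize $K+D$ in $O(p^2n)$ floating-point operations (flops) for a nonnegative diagonal $D$, and observed that this structure survives a monotone warping of the knots. We ask what becomes of the spectrum. *How does each eigenvalue respond when the knots are moved, and can it be computed at linear cost to the accuracy that the knots warrant?*

Standard perturbation theory is of little help. For equispaced knots, the smallest eigenvalue of $K$ is of order $n^{-2p}$ relative to the largest, and perturbing the generators at the level of roundoff can make it negative (see section 6). The right parameters turn out to be the gaps $h_k=x_k-x_{k-1}$.

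Our first result, theorem 1, states that widening any gap can only increase every eigenvalue. As a consequence, any two positive gap vectors $h$ and $\tilde h$ satisfy

$$\Big(\min_k\frac{\tilde h_k}{h_k}\Big)^{2p-1}\le\frac{\lambda_j(\tilde h)}{\lambda_j(h)}\le\Big(\max_k\frac{\tilde h_k}{h_k}\Big)^{2p-1},\qquad j=1,\dots,n.\tag{1}$$

These bounds are sharp and do not depend on $n$. Our second result, theorem 2, is an $O(p^3n)$ eigenvalue count whose rounding errors amount to a small *relative* change of the threshold, uniformly over all knot sequences. It uses the arithmetic model of section 2.3.

Section 2 collects background material. Section 3 treats monotonicity, and section 4 derives the algorithm. Applications follow in section 5, an example in section 6, and conclusions in section 7.

## 2 Background and related work

### 2.1 Notation

The vector $e_i$ is the $i$th unit vector, $\|\cdot\|$ is the Euclidean or spectral norm, and $n_+(X)$ is the number of positive eigenvalues of a symmetric matrix $X$. We write

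$$U_i(t)=I+te_ie_{i+1}^T,\qquad E_i(t)=U_i(t)^T$$

for the elementary bidiagonal matrices of order $p$. The matrix $J_m$ of order $m$ has ones on its first superdiagonal and zeros elsewhere. A matrix is *totally nonnegative* if all its minors are nonnegative. By the Cauchy–Binet formula, products of such matrices are totally nonnegative.

### 2.2 Two eigenvalue problems

We allow positive weights $W=\mathbf{diag}(w)$ and denote the eigenvalues of

$$A=W^{1/2}KW^{1/2}$$

by $\lambda_1,\dots,\lambda_n$. The matrix $A$ is positive definite with positive entries, and it is totally nonnegative because the truncated power kernel is [11]. By the Gantmacher–Krein theorem [9], a nonsingular totally nonnegative matrix with positive entries has simple eigenvalues. Hence $\lambda_1>\dots>\lambda_n>0$, and each $\lambda_j$ is a smooth function of $h$.

Smoothing spline regression leaves polynomials of degree less than $p$ unpenalized [24]. Let $F\in\mathbf R^{n\times p}$ have entries $F_{ij}=x_i^{j-1}/(j-1)!$. For $n>p$, let the columns of $Z$ be an orthonormal basis of the nullspace of $F^TW^{1/2}$, and let $\mu_1\ge\dots\ge\mu_{n-p}$ be the eigenvalues of $Z^TAZ$. Up to normalization, their reciprocals are the Demmler–Reinsch eigenvalues [7].

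We also need the state-space form of the kernel. Let

$$\Phi(h)=e^{hJ_p},\qquad Q(h)=\int_0^h\Phi(v)e_pe_p^T\Phi(v)^T\,dv.$$

Consider a random state in $\mathbf R^p$ with covariance $\gamma I$ at $x_0$. Across the $k$th gap it is multiplied by $\Phi(h_k)$ and receives an independent increment with covariance $Q(h_k)$. Since $e_1^T\Phi(v)e_p=v^{p-1}/(p-1)!$, its first components at $x_1,\dots,x_n$ have covariance matrix $K+\gamma FF^T$.

### 2.3 Arithmetic

We assume binary floating-point arithmetic with rounding to nearest, unit roundoff $u$, and no overflow or underflow. The gaps and weights are floating-point numbers. If the knots are given instead, forming the gaps changes each eigenvalue by a relative amount $O(pu)$, by (1).

Algorithm 2 uses double-word arithmetic, which simulates unit roundoff $O(u^2)$ at a constant number of ordinary flops per operation [5]. As is customary, we count a symmetric eigendecomposition of order $m$ as $O(m^3)$ flops. We use its standard error bounds: the computed eigenvectors are close to an orthogonal matrix that, with the computed eigenvalues, exactly decomposes a nearby matrix [10].

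The symbol $c_p$ denotes a quantity that is bounded by a polynomial in $p$, depends on nothing else, and may change between occurrences.

### 2.4 Related work

For $p=1$, both of our results are classical. Widening a gap adds a positive semidefinite matrix to $K$. Moreover, $A^{-1}$ has an explicit bidiagonal factor, whose singular values can be found to high relative accuracy by bisection [6].

For general $p$, Demmler & Reinsch [7] established oscillation properties of the eigenvectors. Utreras [23] and Speckman [21] obtained estimates and asymptotics of the eigenvalues under regularity assumptions on the knots. Koev [13, 14] showed that a bidiagonal decomposition of a totally nonnegative matrix determines its eigenvalues to high relative accuracy, with a bound that grows with $n$, and computed them in $O(n^3)$ flops. We are not aware of an earlier monotonicity theorem for $p\ge2$, or of a relatively accurate eigenvalue count of linear cost.

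Instabilities of the generator representation have prompted work on Givens-vector representations [20] and sequentially semiseparable representations [18], and Liu & McDonald [16] advocate a Kalman filter for its stability. These papers concern linear systems and likelihoods rather than eigenvalues.

Several of our tools are borrowed. Lemma 1 is in the spirit of Sonin's method of auxiliary quadratic functions [22, §7.31], and a related alternating sum appears in Shadrin's work on splines [19]. Algorithm 1 is a square-root Kalman filter [17] whose factor is updated by the standard identities for elementary bidiagonal matrices [2, 14], and tracking rounding errors through minors follows [13]. Algorithm 2 combines a sparse embedding, as in [4], with the replacement of tiny pivots [15].

## 3 The eigenvalues of the spline kernel

Changing $h_k$ while the other gaps are held fixed translates $x_k,\dots,x_n$ by a common amount. Our first result describes the effect on the spectrum.

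**Theorem 1.** *For every $p\ge1$ and all positive gaps and weights,*

$$\frac{\partial\lambda_j}{\partial h_k}\ge0,\qquad j,k=1,\dots,n.$$

The derivative is a quadratic form in the derivatives of the corresponding eigenfunction. For a function $g$, define

$$H_s=\sum_{i=s}^{2p-s}(-1)^{p-i}g^{(i)}g^{(2p-i)},\qquad s=1,\dots,p.\tag{2}$$

We show in appendix A that $\partial\lambda_j/\partial h_k$ is the value of $H_1$ in the $k$th gap. The form $H_1$ is indefinite when $p\ge2$, and its sign is found by studying $H_1,\dots,H_p$ together.

**Lemma 1.** *Let $\rho$ be positive and real analytic on $[0,\ell]$, and let $g$ satisfy*

$$(-1)^pg^{(2p)}=\rho g,\qquad g^{(i)}(0)=g^{(p+i)}(\ell)=0,\quad i=0,\dots,p-1.$$

*Then $H_s\ge0$ on $[0,\ell]$ for $s=1,\dots,p$.*

*Proof.* We may assume $g\not\equiv0$. Let $a_s=g^{(s)}$ and $b_s=(-1)^{p-s}g^{(2p-s)}$ for $s=0,\dots,p$. These functions are analytic, and none vanishes identically because $g^{(2p)}$ does not. They satisfy $a_{s-1}'=a_s$, $b_s'=-b_{s-1}$, and $b_0=\rho g$. From (2) and downward induction on $s$,

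$$H_p=a_p^2,\qquad H_s-H_{s+1}=2a_sb_s\quad(s<p),\qquad H_s'=2a_sb_s'=-2a_sb_{s-1}.$$

Suppose that the minimum of $H_s(x)$ over all $s$ and $x$ is negative and is attained at $\bar x$. The boundary conditions give $H_s(0)=a_p(0)^2$ and $H_s(\ell)=0$, so $\bar x$ is an interior point. Let $s$ be the largest index for which $H_s(\bar x)$ equals the minimum. Then $s<p$ and $a_s(\bar x)b_s(\bar x)<0$. Replacing $g$ by $-g$ if necessary, we may assume $a_s(\bar x)>0$.

Since $H_s$ has a local minimum at $\bar x$ and $H_s'=-2a_sb_{s-1}$, the function $b_{s-1}$ changes sign from positive to negative at $\bar x$. If $s=1$, then $g$ does the same, which contradicts $g'(\bar x)=a_1(\bar x)>0$.

If $s\ge2$, then $b_{s-1}(\bar x)=0$ gives $H_{s-1}(\bar x)=H_s(\bar x)$, so $H_{s-1}$ also has a local minimum at $\bar x$. The zero of $b_{s-1}$ has odd order and a negative leading coefficient, so $b_{s-1}'<0$ in a punctured neighborhood of $\bar x$. From $H_{s-1}'=2a_{s-1}b_{s-1}'$, it follows that $a_{s-1}$ changes sign from positive to negative at $\bar x$. This contradicts $a_{s-1}'(\bar x)=a_s(\bar x)>0$. □

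Appendix A completes the proof of theorem 1 by passing from analytic densities to point masses. Scaling now turns monotonicity into a perturbation bound.

**Corollary 1.** *For fixed weights, the bounds (1) hold for all positive gap vectors $h$ and $\tilde h$, with equality when the two are proportional. Moreover,*

$$\sum_{k=1}^n\left|\frac{\partial\log\lambda_j}{\partial\log h_k}\right|=2p-1,\qquad j=1,\dots,n.$$

*Proof.* The kernel is homogeneous of degree $2p-1$, so $\lambda_j(th)=t^{2p-1}\lambda_j(h)$. If $t_1h\le\tilde h\le t_2h$ elementwise, theorem 1 gives $\lambda_j(t_1h)\le\lambda_j(\tilde h)\le\lambda_j(t_2h)$. The last claim is Euler's identity, in which every term is nonnegative. □

**Corollary 2.** *For $n>p$, each $\mu_j$ is independent of $h_1$ and nondecreasing in $h_2,\dots,h_n$. It satisfies (1) with the minimum and maximum taken over $k\ge2$.*

*Proof.* Splitting the integral that defines $\kappa_p$ at $x_1$ gives $K=K_0+F_0Q(h_1)F_0^T$, where $K_0$ and $F_0$ are built from the points $x_i-x_1$. Since $F_0$ and $F$ have the same range, the $\mu_j$ do not depend on $h_1$. As $h_1\to\infty$, the smallest eigenvalue of $Q(h_1)$ tends to infinity, and the Woodbury identity gives

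$$(A+I)^{-1}\to Z(Z^TAZ+I)^{-1}Z^T.$$

Thus $\lambda_{p+j}\to\mu_j$, and monotonicity passes to the limit. The bounds follow from homogeneity as before. □

*Remark.* These results do not follow from the semidefinite order. For $p\ge2$ and $k\ge2$, the matrix $\partial K/\partial h_k$ has a zero $(1,1)$ entry and a positive $(n,1)$ entry, so it is indefinite. Nor is there a comparison $K(\tilde h)\preceq CK(h)$ with $C$ depending only on $p$ and the gap ratios. For example, take $p=2$, $h_k=1/n$, and $\tilde h_k=(1+(-1)^k\epsilon)/n$, and let $\alpha=(0,\dots,0,1,-2,1)$. Then

$$\alpha^TK(h)\alpha=\tfrac23n^{-3},\qquad \alpha^TK(\tilde h)\alpha\sim4\epsilon^2n^{-2}\quad(n\to\infty).$$

## 4 Algorithms

Let $N(\sigma)$ be the number of eigenvalues $\lambda_j$ that exceed $\sigma>0$. The aim of this section is the following result.

**Theorem 2.** *In the arithmetic model of section 2.3, there is a $c_p$ such that the following holds whenever $\varepsilon=c_pnu\le1/2$. For all positive gaps, weights, and thresholds $\sigma$, algorithms 1 and 2 use $O(p^3n)$ flops and return an integer $\widehat N$ with*

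$$N((1+\varepsilon)\sigma)\le\widehat N\le N((1-\varepsilon)\sigma).$$

*For $n>p$, a different initialization gives the same guarantee for the eigenvalues $\mu_j$.*

With $D=\mathbf{diag}(d)=\sigma W^{-1}$, we have $N(\sigma)=n_+(K-D)$. We will not factorize this indefinite matrix. Instead we work with

$$R_\gamma=D^{1/2}(K+\gamma FF^T+D)^{-1}D^{1/2}.$$

The eigenvalues of $I-2R_0$ are $(\lambda_j-\sigma)/(\lambda_j+\sigma)$. Hence a small absolute error in $R_0$ corresponds to a small relative error in the eigenvalues near $\sigma$. We first compute an accurate representation of $R_\gamma$, and then find the inertia of $I-2R_\gamma$ from it.

### 4.1 Elementary steps

We begin by splitting the passage across a gap into steps with positive parameters.

**Lemma 2.** *The map $P\mapsto\Phi(h)P\Phi(h)^T+Q(h)$ is a composition of $p(p-1)$ shears $P\mapsto U_i(t)PU_i(t)^T$ and $p$ injections $P\mapsto P+te_pe_p^T$. Each $t$ is an explicit positive rational multiple of $h$, and the product of the matrices $U_i(t)$ is $\Phi(h)$.*

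The proof and the parameters are given in appendix B. For $p=2$, the steps are a shear by $h/3$, an injection of $3h/4$, a shear by $2h/3$, and an injection of $h/4$.

We store a covariance matrix as $SS^T$, where

$$S=C_1C_2\cdots C_{p-1}\Delta^{1/2},\qquad C_j=E_j(a_{jj})\cdots E_1(a_{j1}),\qquad\Delta=\mathbf{diag}(\delta),\tag{3}$$

with $a_{ji}\ge0$ and $\delta_i>0$. The product is never multiplied out.

**Lemma 3.** *Given $S$ in the form (3) and $t>0$, one can compute $S'$ in the same form and a plane rotation $G$ such that $U_i(t)S=S'G$. This takes $O(p)$ flops and no subtractions.*

*Proof.* Let $B(r)$ be the identity with its block in rows and columns $i,i+1$ replaced by $\left[\begin{smallmatrix}r&t\\0&1/r\end{smallmatrix}\right]$, so that $B(1)=U_i(t)$. This matrix commutes with $E_j(a)$ when $|i-j|>1$, and

$$B(r)E_{i\pm1}(a)=E_{i\pm1}(ra)B(r),\qquad B(r)E_i(a)=E_i\Big(\frac a{rr'}\Big)B(r'),\quad r'=r+ta.\tag{4}$$

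After $O(p)$ applications of (4), it stands next to $\Delta^{1/2}$. There we use

$$B(r)\Delta^{1/2}=E_i(s)(\Delta')^{1/2}G,\tag{5}$$

where

$$\delta_i'=r^2\delta_i+t^2\delta_{i+1},\qquad\delta_{i+1}'=\frac{\delta_i\delta_{i+1}}{\delta_i'},\qquad s=\frac{t\delta_{i+1}}{r\delta_i'}.$$

The rotation $G$ acts on coordinates $i,i+1$, and the first row of its nontrivial block is $(r\sqrt{\delta_i},\,t\sqrt{\delta_{i+1}})/\sqrt{\delta_i'}$.

It remains to absorb $E_i(s)$ into $C_1\cdots C_{p-1}$ from the right. We use

$$\begin{aligned}E_1(a)E_1(s)&=E_1(a+s),\\ E_i(a)E_{i-1}(b)E_i(s)&=E_{i-1}\Big(\frac{bs}{a+s}\Big)E_i(a+s)E_{i-1}\Big(\frac{ab}{a+s}\Big),\end{aligned}\tag{6}$$

together with the fact that $E_i$ and $E_j$ commute when $|i-j|>1$. A factor that enters $C_j$ with index $i\le j$ is absorbed if $i=1$, and otherwise leaves on the left with index $i-1$. A moving factor with parameter zero is dropped. The process ends after at most $p-1$ steps. □

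### 4.2 A contractive representation

Algorithm 1 updates (3) from knot to knot and accumulates the rotations in matrices $\Theta_k$ of order $p+1$. These define a lower triangular matrix $\Gamma\colon z\mapsto\nu$ of order $n$ through

$$\begin{bmatrix}\xi_k\\\nu_k\end{bmatrix}=\Theta_k\begin{bmatrix}\xi_{k-1}\\z_k\end{bmatrix},\qquad\xi_0=0.\tag{7}$$

**Algorithm 1** Representation of $R_\gamma=\Gamma^T\Gamma$

Input: positive vectors $h,d\in\mathbf R^n$ and $\gamma>0$
Output: $\Theta_1,\dots,\Theta_n$

```
Initialization: all a_ji ← 0, all δ_i ← γ
for k = 1, ..., n do
    Θ_k ← I
    for each step of lemma 2 with h = h_k do
        if it is a shear U_i(t) then
            update (3) by lemma 3 and apply G to rows i, i+1 of Θ_k
        else (it is an injection of t)
            multiply row p of Θ_k by sqrt(δ_p/(δ_p + t));  δ_p ← δ_p + t
    end for
    c ← sqrt(d_k/(δ_1 + d_k));  s ← sqrt(δ_1/(δ_1 + d_k));  δ_1 ← c² δ_1
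    apply [c −s; s c] to rows 1, p+1 of Θ_k
end for
```

The cost is $O(p^3n)$ flops. The next lemma shows that no rounding error is amplified by later steps.

**Lemma 4.** *Let $\widehat\Theta_k$ be the computed output of algorithm 1. There are matrices $\Theta_k$ with $\|\Theta_k\|\le1$ and $\|\Theta_k-\widehat\Theta_k\|\le c_pu$ such that the matrix $\Gamma$ defined by (7) satisfies*

$$\|\Gamma^T\Gamma-R_\gamma\|=O(p^3nu),$$

*with an absolute implied constant.*

*Proof.* We follow a subspace through the computation.

*The subspace.* Regard random variables as row vectors in a Euclidean space with the following orthonormal basis: $p$ vectors for the initial state, one vector $\omega$ for each injection, and one vector $f_k$ for each knot. The state $\zeta$ consists of $p$ rows and starts as $\sqrt\gamma$ times the first $p$ basis vectors. A shear multiplies $\zeta$ by $U_i(t)$, an injection adds $\sqrt t\,\omega$ to $\zeta_p$, and the $k$th knot produces the observation $\zeta_1+\sqrt{d_k}f_k$. By lemma 2 and section 2.2, the observations have Gram matrix $K+\gamma FF^T+D$. Hence $R_\gamma$ is the block, indexed by $f_1,\dots,f_n$, of the orthogonal projector onto their span.

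After $k$ knots, we keep rows $q_1,\dots,q_k$ and a matrix $\Xi$ with $p$ rows. These rows and the unused basis vectors will always form an orthonormal set. Initially, $\Xi$ consists of the first $p$ basis vectors. Let $S$ be the exact product of the currently stored factors, and let the rows of $Y$ be the observations obtained by carrying out all remaining steps exactly from the state $S\Xi$. Define

$$\mathcal S=\operatorname{span}\{q_1,\dots,q_k\}\oplus\operatorname{rowspace}(Y).$$

The sum is orthogonal, and at the start $\mathcal S$ is the span of all observations.

*Exact steps preserve $\mathcal S$.* For a shear, lemma 3 gives $U_i(t)S\Xi=S'(G\Xi)$, and we replace $\Xi$ by $G\Xi$. For an injection, $C_1\cdots C_{p-1}e_p=e_p$, so we replace $\delta_p$ by $\delta_p+t$ and $\Xi_p$ by

$$(\sqrt{\delta_p}\,\Xi_p+\sqrt t\,\omega)/\sqrt{\delta_p+t}.$$

At knot $k$, the observation $\sqrt{\delta_1}\,\Xi_1+\sqrt{d_k}f_k$ is a multiple of $q_k=s\Xi_1+cf_k$. Put $\Xi_1'=c\Xi_1-sf_k$. Then $\Xi_1=c\Xi_1'+sq_k$, so replacing $(\Xi_1,\delta_1)$ by $(\Xi_1',c^2\delta_1)$ changes the later observations only by multiples of $q_k$.

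*Each rounding error moves $\mathcal S$ by $O(u)$.* Every update of the stored parameters, including (4)–(6), uses a bounded number of operations on nonnegative numbers and no subtraction. It is therefore an exact update of the stored inputs, followed by relative perturbations of size $O(u)$ in a bounded number of parameters. The errors in $t$ and $d_k$ are perturbations of the same kind. We update $\Xi$ and $q_k$ with the exact rotations determined by the stored inputs, so orthonormality is maintained.

Suppose that one parameter is multiplied by $e^\theta$. In the orthonormal coordinates given by $\Xi$, the unused vectors $\omega$, and the unused vectors $f_i$, we have $Y=[\,Y_1\ \ D_1^{1/2}\,]$, where $D_1$ is a trailing block of $D$. To describe $Y_1$, stack the future noise-free observations as they are produced, then the state, and then the unused vectors $\omega$ in order of use. Each remaining step multiplies this stack by a totally nonnegative matrix: a shear is bidiagonal, an injection merges two adjacent entries with positive coefficients, and an observation duplicates an entry. Discarding the state at the end is also totally nonnegative, as is each factor of $S$, including $B(r)$ during a shear.

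Every nonzero minor of the perturbed factor is a monomial in which the parameter has an exponent in $[-1,1]$. By the Cauchy–Binet formula, each minor of $Y_1$ changes by a factor in $[e^{-|\theta|},e^{|\theta|}]$. A maximal minor of $Y$ is, up to sign, a minor of $Y_1$ times a product of distinct $\sqrt{d_i}$. So the maximal minors of $Y$ obey the same bound, also when the perturbed parameter is some $d_i$.

The vectors of maximal minors before and after the perturbation thus form an angle whose sine is at most $e^{|\theta|}-1$. By Cauchy–Binet again, the cosine of this angle is the product of the cosines of the principal angles between the two row spaces. Hence the projector onto $\mathcal S$ changes by at most $e^{|\theta|}-1$ in norm.

*Conclusion.* There are $O(p^3n)$ perturbations, so the initial and final projectors differ by $O(p^3nu)$. The final projector is $\sum_kq_k^Tq_k$, and its block indexed by $f_1,\dots,f_n$ is $\Gamma^T\Gamma$ with $\Gamma_{ki}=\langle q_k,f_i\rangle$. Taking inner products of the updates of $\Xi$ and $q_k$ with $\sum_iz_if_i$ gives (7). Each $\Theta_k$ is a product of $O(p^2)$ exact rotations and diagonal contractions whose entries the algorithm computes to within $O(u)$. This proves the bounds on $\Theta_k$. □

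### 4.3 Counting eigenvalues

To find the inertia of $I-2\Gamma^T\Gamma$, we treat the states $\xi_k$ as free variables and enforce (7) with multipliers $\pi_k\in\mathbf R^p$. Define $r_k$ and $\nu_k$ by

$$\begin{bmatrix}\xi_k+r_k\\\nu_k\end{bmatrix}=\Theta_k\begin{bmatrix}\xi_{k-1}\\z_k\end{bmatrix},\qquad\xi_0=0,$$

and let $T$ be the symmetric matrix of the quadratic form

$$\|z\|^2-2\|\nu\|^2+2\pi^Tr\tag{8}$$

in the variables $(z_k,\xi_k,\pi_k)$, $k=1,\dots,n$. This matrix is block tridiagonal, and its blocks $T_{kl}$ have order $2p+1$ and norm $O(1)$.

**Lemma 5.** *Suppose that all $\|\Theta_k\|\le1$ and that $0<\eta\le1/(8n)$. With $C=I-2\Gamma^T\Gamma$,*

$$n_+(T+\eta I)\le np+n_+(C+11n\eta I),\qquad n_+(T-\eta I)\ge np+n_+(C-11n\eta I).$$

*Proof.* The change of variables $(z,\xi)\mapsto(z,r)$ is invertible. By superposition and contractivity, $\|\Gamma\|\le1$ and

$$\nu=\Gamma z+e,\qquad\|e\|\le\sum_k\|r_k\|\le\sqrt n\|r\|,\qquad\|\xi_k\|\le\|z\|+\sqrt n\|r\|.$$

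Completing the square in $\pi$, we write the form of $T\pm\eta I$ as

$$\pm\eta\|\pi\pm r/\eta\|^2\mp\|r\|^2/\eta+z^TCz+\varrho,$$

where $\varrho=-4e^T\Gamma z-2\|e\|^2\pm\eta(\|z\|^2+\|\xi\|^2)$. Since $4\sqrt n\|z\|\|r\|\le8n\eta\|z\|^2+\|r\|^2/(2\eta)$,

$$|\varrho|\le11n\eta\|z\|^2+\Big(\frac1{2\eta}+2n+2n^2\eta\Big)\|r\|^2\le11n\eta\|z\|^2+\frac{25}{32\eta}\|r\|^2.$$

Thus the form of $T+\eta I$ is bounded above, and that of $T-\eta I$ is bounded below, by the direct sum of $C\pm11n\eta I$, a positive definite form of order $np$, and a negative definite form of order $np$. □

Algorithm 2 applies block elimination to $T$. It keeps the pivots away from singularity, and the doubled precision absorbs the resulting growth.

**Algorithm 2** Eigenvalue count (in double-word arithmetic)

Input: the blocks $\widehat T_{kl}$ of (8), formed from $\widehat\Theta_1,\dots,\widehat\Theta_n$, with $\widehat T_{1,0}=0$
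Output: the integer $\widehat N$

```
Initialization: N ← 0, M ← 0
for k = 1, ..., n do
    X ← T_kk − T_{k,k−1} M T_{k,k−1}^T
    compute the eigendecomposition X = V diag(θ) V^T
    replace every θ_i with |θ_i| < u by u
    N ← N + #{i : θ_i > 0} − p
    M ← V diag(θ)^{-1} V^T
end for
```

*Proof of theorem 2.* The flop count is immediate. At step $k$ of algorithm 2, let $V_k$ be the exactly orthogonal matrix near the computed eigenvector matrix, and put $X_k=V_k\,\mathbf{diag}(\theta)V_k^T$ with the modified eigenvalues. Then $\|X_k^{-1}\|\le1/u$, so all matrices in the algorithm have norm $O(1/u)$. Since the unit roundoff is $O(u^2)$, the rounding errors of one step have norm at most $c_pu$. The modification of the eigenvalues has norm at most $2u$. Therefore

$$X_k=\widehat T_{kk}+\mathcal E_k-\widehat T_{k,k-1}X_{k-1}^{-1}\widehat T_{k,k-1}^T,\qquad\mathcal E_k=\mathcal E_k^T,\quad\|\mathcal E_k\|\le c_pu,$$

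where the last term is absent for $k=1$. By Sylvester's law of inertia, $\widehat N+np$ is the number of positive eigenvalues of $\widehat T+\mathbf{diag}(\mathcal E_1,\dots,\mathcal E_n)$.

Let $T$ be built from the matrices $\Theta_k$ of lemma 4. The preceding matrix differs from $T$ by a block tridiagonal matrix with blocks of norm at most $c_pu$, and hence by at most $\eta=c_pu$ in norm. Lemmas 4 and 5 now give

$$n_+(I-2R_\gamma-\varepsilon'I)\le\widehat N\le n_+(I-2R_\gamma+\varepsilon'I),\qquad\varepsilon'=c_pnu.\tag{9}$$

To count the $\lambda_j$, take $\gamma=u/\|D^{-1/2}F\|_F^2$. Then $\|R_\gamma-R_0\|\le\gamma\|D^{-1/2}F\|^2\le u$, so (9) holds with $R_0$ after enlarging $c_p$. The eigenvalues of $I-2R_0$ are $(\lambda_j-\sigma)/(\lambda_j+\sigma)$, and the theorem follows with $\varepsilon=3\varepsilon'$.

To count the $\mu_j$, note that $R_\infty=\lim_{\gamma\to\infty}R_\gamma$ equals $\sigma Z(Z^TAZ+\sigma I)^{-1}Z^T$. Let $F_1$ consist of the first $p$ rows of $F$. The Woodbury identity and $\det(F^TF)\ge\det(F_1)^2$ give

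$$\|R_\gamma-R_\infty\|\le\frac1{\gamma\,\lambda_{\min}(F^T(K+D)^{-1}F)}\le\frac{\mathbf{tr}(K+D)\,\|F\|_F^{2p-2}}{\gamma\det(F_1)^2}.$$

Choose $\gamma$ so that the right-hand side equals $u$. The matrix $I-2R_\infty$ has $p$ eigenvalues equal to one, and the others are $(\mu_j-\sigma)/(\mu_j+\sigma)$. Hence $\widehat N-p$ is the required count.

In both cases $\gamma$ is needed only to within a constant factor. It can be computed from the gaps in $O(pn)$ flops without subtraction, since $F_1$ is a scaled Vandermonde matrix. □

**Corollary 3.** *Under the assumptions of theorem 2, any chosen $\lambda_j$ can be computed with relative error $O(\varepsilon)$ in*

$$O\Big(p^3n\log\frac{2+|\log\lambda_j|}{\varepsilon}\Big)$$

*flops. The same holds for any chosen $\mu_j$.*

*Proof.* If $\widehat N\ge j$, then $\lambda_j>(1-\varepsilon)\sigma$, and otherwise $\lambda_j\le(1+\varepsilon)\sigma$. Test $\sigma=2^{\pm2^i}$ for $i=0,1,\dots$ until both outcomes have occurred. Then bisect in $\log\sigma$, keeping one endpoint with each outcome, until the endpoints agree to within a factor $1+\varepsilon$. This argument does not require the computed counts to be monotone in $\sigma$. □

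## 5 Applications

### 5.1 Smoothing spline regression

The spline that minimizes $\sum_iw_i(y_i-f(x_i))^2+\tau\int|f^{(p)}|^2$, with $\tau>0$ and $n>p$, has

$$\mathrm{df}(h,\tau)=p+\sum_{j=1}^{n-p}\frac{\mu_j}{\mu_j+\tau}$$

degrees of freedom. By corollary 2, spreading the knots never reduces this number. If $t_1\le\tilde h_k/h_k\le t_2$ for $k\ge2$, with $t_1>0$, then

$$\mathrm{df}(h,\tau/t_1^{2p-1})\le\mathrm{df}(\tilde h,\tau)\le\mathrm{df}(h,\tau/t_2^{2p-1}).$$

Similarly, let $\mu_j^\circ$ be the eigenvalues for unit spacing and the same weights. Then

$$h_{\min}^{2p-1}\mu_j^\circ\le\mu_j\le h_{\max}^{2p-1}\mu_j^\circ,$$

where $h_{\min}$ and $h_{\max}$ are the extreme values of $h_2,\dots,h_n$. Every estimate for equispaced knots therefore transfers to arbitrary knots, with sharp constants, for all $j$ and $n$.

### 5.2 Gaussian process regression

Consider a zero-mean Gaussian process with covariance $\kappa_p$. Its variance at $x_i$, given exact observations at the other knots, is $1/(K^{-1})_{ii}$. This is the limit of $\lambda_n$ when $w_i=1$ and the other weights tend to infinity, because $A^{-1}$ then tends to $(K^{-1})_{ii}e_ie_i^T$.

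The noise-free posterior variance is thus nondecreasing in every gap, including gaps far from $x_i$, and it obeys the bounds (1). Applying this to the leading submatrices of $K$ gives the same conclusions for the squared diagonal entries of its Cholesky factor.

### 5.3 Kernel warping

Let $\varphi(0)=0$, and suppose that

$$0<t_1\le\frac{\varphi(s)-\varphi(t)}{s-t}\le t_2,\qquad s>t\ge0.$$

By corollary 1, replacing $\kappa_p(s,t)$ by $\kappa_p(\varphi(s),\varphi(t))$ multiplies each eigenvalue of each kernel matrix by a factor in $[t_1^{2p-1},t_2^{2p-1}]$. No further smoothness of $\varphi$ is required, even though such a warping need not preserve the Sobolev space of order $p\ge2$.

The stable spline kernel uses the knots $e^{-\beta s_i}$, with $\beta>0$ and $0\le s_1<\dots<s_n$ [1]. Its gaps are $e^{-\beta s_n}$ and the numbers $e^{-\beta s_i}(1-e^{-\beta(s_{i+1}-s_i)})$. With accurate `exp` and `expm1` routines, these are obtained with relative error $O((1+\beta s_n)u)$. Corollaries 1 and 3 then give each eigenvalue with relative error $O(c_p(n+\beta s_n)u)$, provided that this quantity is small.

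## 6 Example

The following calculation shows why the algorithm starts from the gaps. Let $x_k=k/n$ with $n>p$, and let $\alpha$ contain the coefficients of the $p$th difference on the last $p+1$ knots, so that $\alpha_n=1$. Then $\alpha^TK\alpha$ is $n^{1-2p}$ times the integral of a squared cardinal B-spline, and hence

$$\alpha^TK\alpha\le n^{1-2p},\qquad K_{nn}=\frac1{(2p-1)((p-1)!)^2}.$$

In the generator representation $\mathbf{tril}(K)=\mathbf{tril}(UV^T)$ of [1], the last row of $V$ affects only $K_{nn}$. Multiplying this row by $1-u$ reduces $\alpha^TK\alpha$ by $uK_{nn}$, so the matrix becomes indefinite once

$$un^{2p-1}>(2p-1)((p-1)!)^2.$$

With $u=2^{-53}$, this holds for $p=3$, $n=3000$ and for $p=4$, $n=500$. In the same two cases, relative perturbations of size $u$ in *all* gaps change every eigenvalue by a relative amount of at most about $5u$ and $7u$, respectively.

## 7 Conclusions

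The eigenvalues of a spline kernel matrix are monotone in the gaps between the knots, and their relative condition number with respect to the gaps is exactly $2p-1$. In the arithmetic model of section 2.3, each eigenvalue can be computed to high relative accuracy at linear cost per bit. Two familiar properties of the case $p=1$ thus hold for every order.

Our guarantees are analytical, and we have not tested an implementation. We have not shown that the factor $n$ in theorem 2 or the doubled precision in algorithm 2 is necessary. Computing numerically orthogonal eigenvectors at linear cost each is a further open problem.

## A Proof of Theorem 1

*Proof.* Let $v$ be a unit eigenvector of $A$ for $\lambda=\lambda_j$, and put

$$\alpha=W^{1/2}v,\qquad g=\sum_i\alpha_i\kappa_p(\cdot,x_i).$$

Then $w_ig(x_i)=\lambda\alpha_i$. Since $\lambda$ is simple, $\partial\lambda/\partial h_k=\alpha^T(\partial K/\partial h_k)\alpha$. Fix a point $\bar x\in(x_{k-1},x_k)$.

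We first show that $\partial\lambda/\partial h_k=H_1(\bar x)$. We have $\alpha^TK\alpha=\int_0^\infty\psi^2$, where

$$\psi(t)=g^{(p)}(t)=\sum_{i:\,x_i>t}\alpha_i\frac{(x_i-t)^{p-1}}{(p-1)!}.$$

Let $q$ be the polynomial, of degree less than $p$, that agrees with $\psi$ near $\bar x$. If $h_k$ increases by a small amount $\delta$ while $\alpha$ is fixed, then $\psi(t)$ becomes $\psi(t)+q(t-\delta)-q(t)$ for $t\le\bar x$, and it becomes $\psi(t-\delta)$ for $t\ge\bar x$. Differentiating at $\delta=0$ gives

$$\frac{\partial\lambda}{\partial h_k}=\psi(\bar x)^2-2\int_0^{\bar x}g^{(p)}q'\,dt.$$

We integrate by parts repeatedly, using $g^{(i)}(0)=0$ for $i<p$ and $q^{(i)}(\bar x)=g^{(p+i)}(\bar x)$. The result is

$$\frac{\partial\lambda}{\partial h_k}=g^{(p)}(\bar x)^2+2\sum_{i=1}^{p-1}(-1)^ig^{(p-i)}(\bar x)g^{(p+i)}(\bar x)=H_1(\bar x).$$

It remains to show that $H_1(\bar x)\ge0$. Fix $\ell>x_n$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa_p$ on $[0,\ell]$. Its elements vanish to order $p$ at zero, and its squared norm is $\int|f^{(p)}|^2$. A finite positive measure $m$ on $[0,\ell]$ defines a compact self-adjoint operator on $\mathcal H$ by

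$$\mathcal T_mf=\int\kappa_p(\cdot,t)f(t)\,dm(t),\qquad\langle\mathcal T_mf,f\rangle=\int f^2\,dm.$$

For $m=\sum_iw_i\delta_{x_i}$, the nonzero eigenvalues are $\lambda_1,\dots,\lambda_n$, and $\mathcal T_mg=\lambda g$.

Let $m_\epsilon$ be the convolution of this measure with a Gaussian of variance $\epsilon$, restricted to $[0,\ell]$. Its density $\rho_\epsilon$ is positive and analytic, and $m_\epsilon\to m$ weakly as $\epsilon\to0$. The unit ball of $\mathcal H$ is precompact in $C[0,\ell]$, so $\mathcal T_{m_\epsilon}\to\mathcal T_m$ in operator norm. Since $\lambda$ is simple, there are eigenpairs $(\lambda_\epsilon,g_\epsilon)$ of $\mathcal T_{m_\epsilon}$ with $\lambda_\epsilon\to\lambda$ and $g_\epsilon\to g$ in $\mathcal H$, and hence uniformly. For $i\le2p-1$,

$$\lambda_\epsilon g_\epsilon^{(i)}(x)=\int_0^\ell\partial_x^i\kappa_p(x,t)\,g_\epsilon(t)\rho_\epsilon(t)\,dt.\tag{10}$$

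The derivative $\partial_x^p\kappa_p(x,t)$ equals $(t-x)^{p-1}/(p-1)!$ for $t>x$ and zero for $t<x$. It follows from (10) that $g_\epsilon$ satisfies the hypotheses of lemma 1 with $\rho=\rho_\epsilon/\lambda_\epsilon$. Thus $H_1(\bar x)\ge0$ for $g_\epsilon$.

Finally, $\partial_x^i\kappa_p(\bar x,t)$ is bounded, and it is continuous in $t$ except possibly at $\bar x$, where $m$ has no mass. Hence (10) gives $g_\epsilon^{(i)}(\bar x)\to g^{(i)}(\bar x)$ for $i\le2p-1$, and $H_1(\bar x)\ge0$ for $g$ as well. □

## B Proof of Lemma 2

*Proof.* Let $m=2p$, and let $\mathcal U_i(t)=I_m+te_ie_{i+1}^T$. Reverse the list $(1,\dots,m)$ by $m(m-1)/2$ swaps of adjacent entries. Whenever entries $a<b$ are swapped in positions $i$ and $i+1$, apply the factor

$$\mathcal U_i(t),\qquad t=\frac{(b-a)h}{i(m-i)}.\tag{11}$$

We claim that the product, with later factors on the left, is $e^{hJ_m}$.

First, the product does not depend on the sequence of swaps. Any two sequences are connected by interchanges of disjoint swaps and by replacements of the positions $(i,i+1,i)$ with $(i+1,i,i+1)$ or conversely [3, Thm. 3.3.1]. Disjoint swaps give commuting factors. A diagonal similarity removes the constants $h/(i(m-i))$, and invariance under the second move is then the Yang–Baxter identity (compare [8])

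$$\mathcal U_i(s)\,\mathcal U_{i+1}(s+t)\,\mathcal U_i(t)=\mathcal U_{i+1}(t)\,\mathcal U_i(s+t)\,\mathcal U_{i+1}(s).$$

Next, consider the sequence that moves $m$ to the first position, then $m-1$ to the second, and so on. Here $b-a=m-i$, so all factors are $\mathcal U_i(h/i)$. This is Horner's scheme for shifting a polynomial of degree less than $m$ by $h$, written in terms of its derivatives. Its matrix is $e^{hJ_m}$, which proves the claim.

Now use odd–even transposition, which reverses the list in $m$ rounds by swapping alternately at all odd and all even positions $i$ [12, §5.3.4]. Each position is used $p$ times. Every round preserves the property that the entries in positions $i$ and $m+1-i$ sum to $m+1$. Hence the swaps at $i$ and $m-i$ occur in the same round and have the same parameter (11). Thus $e^{hJ_m}$ is a product of $p(p-1)$ pairs $\mathcal U_i(t)\,\mathcal U_{m-i}(t)$ with $i<p$, and $p$ factors $\mathcal U_p(t)$.

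Let $\Omega$ be the matrix of order $p$ whose $j$th row is $(-1)^{j-1}e_{p+1-j}^T$, and put $\mathcal V(P)=\left[\begin{smallmatrix}P\\\Omega\end{smallmatrix}\right]$. Direct multiplication gives

$$\begin{aligned}\mathcal U_i(t)\,\mathcal U_{m-i}(t)\,\mathcal V(P)&=\mathcal V\big(U_i(t)PU_i(t)^T\big)\,U_i(t)^{-T},\qquad i<p,\\ \mathcal U_p(t)\,\mathcal V(P)&=\mathcal V(P+te_pe_p^T).\end{aligned}\tag{12}$$

We also have

$$e^{hJ_m}\mathcal V(P)=\mathcal V(P_h)\,\Phi(h)^{-T},\qquad P_h=\Phi(h)P\Phi(h)^T+Q(h).\tag{13}$$

Indeed, both sides agree at $h=0$ and solve $dX/dh=J_mX$. For the right-hand side, this follows from

$$\frac{dP_h}{dh}=J_pP_h+P_hJ_p^T+e_pe_p^T,\qquad J_p\Omega=-\Omega J_p^T,\qquad e_1^T\Omega=e_p^T.$$

Apply the factorization of $e^{hJ_m}$ to $\mathcal V(P)$ using (12), and compare with (13). The lower blocks show that the product of the matrices $U_i(t)$ is $\Phi(h)$. The upper blocks then show that the shears and injections map $P$ to $P_h$. □
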